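\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Fb}{\bar F}
\newcommand{\Hb}{\bar H}
\newcommand{\hel}{\mathsf{h}}

\begin{document}

\title{\textbf{How many exceedances identify the tail regime of a spatiotemporal mixture?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Hector, Reich and Majumder infer the tail dependence regime of a spatiotemporal process from the largest of four mixture weights. We ask how many threshold exceedances this requires. The grid is fixed and at least $3\times3$, the weights are bounded away from zero, and the exceedance probability $p$ tends to zero. Let $L=\log(1/p)$, and let the largest weight exceed the others by a factor $1+\Delta$, where $p^c\le\Delta\le c$ for a small constant $c$. In their simplified model, the necessary and sufficient number of exceedances has order $\Delta^{-2}(1+p^{2\Delta}L^2)$. The bounds match up to constants, except in a window around $\Delta=1/L$, where they match up to $(\log L)^3$. Consequently, raising the number of exceedances from about $L^2$ to nearly $L^4$ does not change the order of the smallest detectable gap. For the full Brown--Resnick mixture, the same lower bound holds up to a power of $\log L$ when $\Delta$ is at least a fixed negative power of $L$.
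\end{abstract}

\section{Introduction}

The risk from a flood depends on how many sites it affects and how long it lasts. Extrapolating either feature requires a decision on whether extremes remain dependent, across space and across time, as they become more severe. Only the few observations above a high threshold inform that decision.

Huser and Wadsworth (2019) turned the spatial question into a comparison of two weights in a sum of exponential variables, and proposed a test based on the censored likelihood. Majumder et al.\ (2024) and Dell'Oro and Gaetan (2025) developed spatial and spatiotemporal versions with two components. Li et al.\ (2026) use four components, so that one fit chooses among four regimes. They prove, for a simplified version of their model, that the largest weight determines the regime. They estimate the weights by random forests and suggest that likelihood approximations or neural networks may be more efficient. We ask how well any method can do.

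The limiting dependence of such constructions has been studied extensively (Engelke et al., 2019). Tests of the dependence class based on the coefficient of tail dependence go back to Ledford and Tawn (1996) and Draisma et al.\ (2004). Drees and Huang (1998) give optimal rates for the stable tail dependence function, and Huser et al.\ (2016) compute censored Fisher information in the logistic model. Leonelli and Gamerman (2026) study classification in an angular-radial model by simulation. We know of no earlier minimax bound for choosing the regime within the exponential mixtures above.

\paragraph{Our contributions:}
With $k$ exceedances per location, a parametric model might be expected to resolve a relative gap of order $k^{-1/2}$ between its largest weights. For the simplified four-component model on a fixed grid, with weights bounded away from zero, we find three phases as the exceedance probability $p=e^{-L}$ tends to zero. The resolution first improves like $k^{-1/2}$. It stalls at order $(\log L)/L$ while $k$ grows from about $L^2$ to nearly $L^4$. It then improves like $L/\sqrt k$, for $k$ up to a small power of $1/p$. A rule based on ten exceedance counts attains these rates, using ranks alone.

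The two-component model attains $1/\sqrt{kL}$ in the last phase, so the two extra components cost a factor of order at least $L^3$ in data. The reason is that a change in a subdominant weight can conceal a change of regime. For the full Brown--Resnick model with fixed ranges, we prove the lower bound up to powers of $\log L$, for gaps no smaller than a negative power of $L$.

Section~\ref{s:back} collects background. Section~\ref{s:model} gives the model and the theorems, Section~\ref{s:id} describes the rule and the examples behind the lower bounds, and Section~\ref{s:disc} discusses their scope. Proofs are in the appendices.

\section{Background}\label{s:back}

\subsection{$\chi$-coefficient}

Two variables with common continuous distribution function $H$ are asymptotically dependent if
\[
\chi=\lim_{p\to0}p^{-1}P\{H(X_1)>1-p,\ H(X_2)>1-p\}
\]
is positive, and asymptotically independent if it is zero. A max-stable pair transformed to standard exponential margins satisfies
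\begin{equation}\label{e:chi}
P(X_1>x,X_2>x)=1-2u+u^{2-\chi}\ge\chi e^{-x},\qquad u=1-e^{-x}.
\end{equation}

\subsection{Brown--Resnick and inverted Brown--Resnick processes}\label{s:BR}

Consider a Brown--Resnick process with variogram proportional to $\|h\|^\alpha$, $0<\alpha<2$, at $m$ distinct sites. Every pair has $\chi>0$. On Gumbel margins, the exponent measure has density
\begin{equation}\label{e:HR}
e^{-r_1}\varphi(r_2-r_1,\dots,r_m-r_1),
\end{equation}
where $\varphi$ is a nondegenerate Gaussian density (Wadsworth and Tawn, 2014; Engelke et al., 2015).

On exponential margins, a pair from an inverted Brown--Resnick process has joint survival function $e^{-V(a,b)}$. Here $V(a,b)=E\max(a,be^{\sigma G-\sigma^2/2})$, with $G$ standard normal and $\sigma>0$. The function $V$ is symmetric, convex and homogeneous, with $\partial_aV\le1$ and $V(1,b)>1$ for all $b>0$. Independence, for which $V(a,b)=a+b$, shares these properties.

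\section{Spatiotemporal mixture model}\label{s:model}

\subsection{Model and observations}

Fix $m\ge3$ sites and $T\ge3$ times, and call $v=(s,t)$ a cell. A \emph{row} consists of all cells at one time, and a \emph{column} of all cells at one site. The model of Li et al.\ (2026) is
\[
X(v)=\lambda_1R_1(v)+\lambda_2R_2(v)+\lambda_3R_3(v)+\lambda_4R_4(v),
\]
where the four processes are independent and have standard exponential margins. It has two versions.
\begin{itemize}
\item In the \emph{simplified model}, $X(s,t)=\lambda_1R_1+\lambda_2R_2(t)+\lambda_3R_3(s)+\lambda_4R_4(s,t)$, and all the variables on the right are independent.
\item In the \emph{full model}, $R_1$ is Brown--Resnick and $R_4$ is inverted Brown--Resnick on the grid. The process $R_2$ has independent Brown--Resnick rows, and $R_3$ has independent Brown--Resnick columns. The ranges $\rho_S,\rho_T$ and the smoothness $\alpha\in(0,2)$ are fixed and known.
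\end{itemize}
Let $j=\arg\max_k\lambda_k$. Theorem 1 of Li et al.\ concerns the simplified model with distinct weights. It gives asymptotic dependence within rows exactly when $j\in\{1,2\}$, within columns exactly when $j\in\{1,3\}$, and between other pairs exactly when $j=1$.

Let $H$ be the marginal distribution function of $X$, and put $U(v)=H\{X(v)\}$. We observe $n$ independent replicates of the censored array $\max\{U(v),1-p\}$. The expected number of exceedances per cell is $np$.

\subsection{Number of exceedances needed}

Fix $\kappa\in(0,1/4)$. Let $\Lambda(\Delta)$ be the set of weights that sum to one, are all at least $\kappa$, and satisfy $\lambda_j\ge(1+\Delta)\lambda_k$ for $k\ne j$. Define $K=K(p,\Delta)$ as the least value of $np$ for which some function $\hat j$ of the data satisfies
\[
\sup_{\lambda\in\Lambda(\Delta)}P_\lambda(\hat j\ne j)\le1/4.
\]
Put
\[
L=\log(1/p),\qquad K_0=\frac{1+p^{2\Delta}L^2}{\Delta^2}.
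\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $p$ or $\Delta$.

\begin{theorem}\label{t:simple}
In the simplified model there is a constant $c>0$ such that, for all sufficiently small $p$ and all $p^c\le\Delta\le c$:
\begin{enumerate}
\item[(a)] $K\lesssim K_0$, and this bound is attained by the rule in Section~\ref{s:rule} and by its rank version;
\item[(b)] $K\gtrsim K_0/(\log L)^3$;
\item[(c)] $K\gtrsim K_0$ if $\Delta\ge(\log L)/L$ or $\Delta\le c/(L\log L)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:full}
Fix $A>1$. In the full model there is a constant $c>0$ such that, for all sufficiently small $p$ and all $L^{-A}\le\Delta\le c$:
\begin{enumerate}
\item[(a)] $K\gtrsim K_0/(\log L)^{11}$;
\item[(b)] $K\asymp\Delta^{-2}$ if $\Delta\ge10(\log L)/L$.
\end{enumerate}
\end{theorem}

The lower bounds grant the analyst the margins and the ranges, so they also hold when these must be estimated. Table~\ref{tab} inverts Theorem~\ref{t:simple}. Its middle line uses $K_0=L^{\max(2,4-2a)+o(1)}$ for $\Delta=a(\log L)/L$.

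\begin{table}[h]
\centering
\begin{tabular}{ll}
Exceedances per cell, $k=np$ & Smallest gap at which $j$ can be identified\\\hline
$C\le k\le L^{2-\epsilon}$ & $\asymp k^{-1/2}$\\
$k=L^\theta$, $2<\theta<4$ & $\{2-\theta/2+o(1)\}(\log L)/L$\\
$L^{4+\epsilon}\le k\le p^{-c}$ & $\asymp Lk^{-1/2}$
\end{tabular}
\caption{The three phases in the simplified model, for fixed $\epsilon>0$ and a large constant $C$.}\label{tab}
\end{table}

For comparison, setting $\lambda_1=\lambda_3=0$ in the simplified model gives the model of Huser and Wadsworth (2019) with independent noise.

\begin{proposition}\label{p:two}
In this two-component model, with $\lambda_2,\lambda_4\ge\kappa$, we have $K\lesssim1/(L\Delta^2)$ for small $p$ and $p^{1/4}\le\Delta\le1/L$.
\end{proposition}

Appendix A contains preliminary estimates, Appendix B the lower bounds, and Appendix C the upper bounds.

\section{Identifying the dominant weight}\label{s:id}

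\subsection{A rule based on ten counts}\label{s:rule}

Let $\pi_S$ and $\pi_{SS}$ be the probabilities that $U>1-p$ at two and at three given cells of a row. Define $\pi_T$ and $\pi_{TT}$ likewise for a column, and $\pi_D$ for two cells that differ in both site and time. A superscript $+$ denotes the same probability with $p/2$ in place of $p$.

Let $\hat\pi$ be the empirical frequencies of these ten events. Choose $\hat\lambda\in\Lambda(\Delta)$ to minimize
\[
\max_\pi\bigl|\hat\pi^{1/2}-\pi(\lambda)^{1/2}\bigr|,
\]
and report the index of its largest weight. This is a version of minimum Hellinger distance estimation (Beran, 1977). The rank version counts an observation as an exceedance if it is among the $\lceil np\rceil$, respectively $\lceil np/2\rceil$, largest at its cell. It allows arbitrary unknown continuous margins.

\subsection{Weights that conceal the regime}

Both main examples change the dominant index from $2$ to $4$. By itself, this lowers the frequency of joint exceedances in a row, which is easy to detect. We restore that frequency by moving a third weight. This weight is far enough below the maximum that the exceedance patterns specific to its component are too rare to be seen.

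In the first example the third weight is $\lambda_3$. It moves by at most about $\Delta p^{-\Delta}$, up to a factor $\log L$, and the law of a joint exceedance changes by a similar amount. In the second example the third weight is $\lambda_1$, and that law changes by only $O(\Delta)$. In both, roughly one exceedance in $L^2$ is a joint exceedance. This accounts for the term $p^{2\Delta}L^2/\Delta^2$ in $K_0$.

\section{Discussion}\label{s:disc}

In the simplified model, no function of the censored data can improve on ten counts by more than a constant factor, or by more than order $(\log L)^3$ in the transition window. In particular, neither a likelihood nor a neural network can remove the middle phase. Theorem~\ref{t:full} shows that the same abrupt rise in the required sample size occurs in the full model.

These results concern high thresholds, a fixed grid and nearly tied weights. In the hardest examples the limiting dependence is weak. They do not call into question the streamflow fit of Li et al., whose largest estimated weight is about twice the next. We have not determined the power of $\log L$ in the transition window, and we have no matching upper bound for the full model when $\Delta<10(\log L)/L$.

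\section*{Appendix A -- Preliminary estimates}

Rescaling $\lambda$ does not change the law of $U$. We work with the rates $\mu_k=1/\lambda_k$, scaled so that the smallest lies in $[0.9,1]$. They then range over a compact set. Put $Z_k=\lambda_kR_k$ and $Z_I=\sum_{k\in I}Z_k$. At one cell, $Z_I$ has density $f_I$ and survival function $\Fb_I$, and $\Hb=\Fb_{1234}$. The threshold $y$ solves $\Hb(y)=p$, so $y\ge L$. A tilde marks quantities for a second rate vector, and $\psi=\tilde H^{-1}\circ H$.

\begin{lemma}\label{l:hypo}
Consider a sum of at most five independent exponential variables, with rates in a fixed compact subset of $(0,\infty)$. Let $f$, $\Fb$ and $h=f/\Fb$ be its density, survival function and hazard. Put $\mu_*=\min_k\mu_k$ and $\ell_k=\min\{x,1/(\mu_k-\mu_*)\}$. Uniformly for large $x$:
\begin{enumerate}
\item[(i)] $-f'/f$ and $h$ lie in $[\mu_*-4/x,\mu_*]$;
\item[(ii)] $\Fb(x)\asymp f(x)\asymp x^{-1}e^{-\mu_*x}\prod_k\ell_k$;
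\item[(iii)] with at most four summands, $-\partial_{\mu_k}\log\Fb\asymp\ell_k$, $|\partial_{\mu_k}h|\lesssim1$ and $|h'|\lesssim1/x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Omitting one index $*$ of minimal rate from the integral,
\[
f(x)=e^{-\mu_*x}\prod_k\mu_k\int_{z\ge0,\ \sum z_k\le x}\exp\Bigl\{-\sum_{k\ne*}(\mu_k-\mu_*)z_k\Bigr\}\,dz .
\]
The integral is nondecreasing in $x$. Substituting $z=xu$ shows that it is nonincreasing after division by $x^4$. This bounds $-f'/f$, and $h(x)$ is an average of $-f'/f$ over $(x,\infty)$. The domain lies between cubes of sides $x/4$ and $x$, which gives (ii).

Let $f_+$ be the density after adding a further summand of rate $\mu_k$. Then $\partial_{\mu_k}\Fb=-f_+/\mu_k^2$, and hence
\[
\partial_{\mu_k}h=\mu_k^{-2}(f_+/\Fb)(h+f_+'/f_+).
\]
Also $h'=h(h+f'/f)$. Now (i) and (ii) give (iii).
\end{proof}

In particular $y=L/\mu_*+O(\log L)$. If all rates change by $O(\delta)$, coupling the summands gives $\psi(x)=x\{1+O(\delta)\}$. Part (iii) then gives, for large $x$,
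\begin{equation}\label{e:psi}
\psi'(x)=h(x)/\tilde h\{\psi(x)\}=1+O(\delta).
\end{equation}

The next lemma is a version of the lemma of Breiman (1965) that is uniform near ties. Related formulas for pairs appear in Huser and Wadsworth (2019) and Li et al.\ (2026). Fix a smooth function $\sigma$ with $\sigma(z)=z$ for $z\le1.4$ and $1.4\le\sigma(z)\le1.5$ otherwise.

\begin{lemma}\label{l:exp}
Let $N$ be the minimum of two or three independent copies of some $Z_J$, independent of $Z_i$ and $Z_k$. Then $M(z)=Ee^{\sigma(z)N}$ is smooth in $z$ and the rates. For $x\ge L$,
\begin{align*}
P(Z_i+N>x)&=\Fb_i(x)M(\mu_i)+O(p^{1.3}),\\
P(Z_i+Z_k+N>x)&=\Fb_{ik}(x)M(\mu_k)-\Fb_i(x)\,\mu_k\frac{M(\mu_i)-M(\mu_k)}{\mu_i-\mu_k}+O(p^{1.3}),
\end{align*}
with a derivative in place of the quotient at ties. In both cases $\Fb_I(x)\le P(Z_I+N>x)\lesssim\Fb_I(x)+p^{1.3}$.
\end{lemma}

\begin{proof}
The function $P(N>r)$ and its derivatives in the rates are $O(e^{-1.7r})$, which gives smoothness. Put $G(z)=Ee^{-z(x-N)_+}$. The two probabilities equal $G(\mu_i)$ and $\{\mu_iG(\mu_k)-\mu_kG(\mu_i)\}/(\mu_i-\mu_k)$.

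The difference $G(z)-e^{-zx}M(z)$ and its derivative are $O(xe^{-1.4x})$. Indeed, for $z\le1.4$ the difference is $E\{1-e^{z(N-x)};N>x\}$, and for $z\ge1.4$ each term satisfies the bound separately. Replacing $G(z)$ by $e^{-zx}M(z)$ gives the formulas.
\end{proof}

Finally, for two distinct cells in either model, let $\bar R_k$ be the average of the two values of $R_k$. Convexity gives $Ee^{\theta\bar R_k}\le1/(1-\theta)$ for $0\le\theta<1$. There is also $\theta_0>1$ such that
\begin{equation}\label{e:mgf}
Ee^{\theta_0\bar R_k}<\infty\quad\text{if $k=4$, or $k=2$ and the times differ, or $k=3$ and the sites differ.}
\end{equation}
For $k=2,3$ this follows from independence. For $k=4$, symmetry and convexity give $V(a,b)\ge V(1,1)(a+b)/2$, and we sum over unit squares.

\section*{Appendix B -- Proof of the lower bounds}

Write $\hel^2(\nu,\tilde\nu)=\int(\sqrt{d\nu}-\sqrt{d\tilde\nu})^2$, and let $Q$ be the law of one censored replicate. We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). If two members of $\Lambda(\Delta)$ have different dominant indices, then
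\begin{equation}\label{e:lecam}
K\ge p/\{4\hel^2(Q,\tilde Q)\}.
\end{equation}
All rates below are close enough to one for the normalized weights to exceed $\kappa$.

\subsection*{Comparison of censored laws}

A \emph{line} is a row or a column. Let $M_l$ be the event that line $l$ has at least two exceedances. Let $\nu_l$ be the law of its censored values, restricted to $M_l$.

\begin{lemma}\label{l:red}
In either model, suppose $\tilde\mu_4\le1\le\tilde\mu_1,\tilde\mu_2,\tilde\mu_3$. Let $\mathcal L$ be the set of rows or the set of all lines. Let $e_0$ be the probability that the exceedances do not all lie in one member of $\mathcal L$. Then
\[
\hel^2(Q,\tilde Q)\lesssim\sum_{l\in\mathcal L}\hel^2(\nu_l,\tilde\nu_l)+e_0+\tilde e_0+p^2 .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the restriction of $Q$ to outcomes with at least two exceedances. Extend $\nu_l$ to the grid by censoring the other cells. The total variation between $\nu$ and $\sum_l\nu_l$ is $O(e_0)$, so $\hel^2(\nu,\tilde\nu)$ obeys the stated bound. It remains to treat outcomes with one exceedance or none.

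Under the second rate vector, condition on $X(v)=x\in[\tilde y,2\tilde y]$. We claim that, with probability bounded below, no other cell exceeds. Put $Y=Z_{123}(v)$. The conditional density of $(Z_1,Z_2,Z_3)(v)$ on its simplex is nonincreasing along rays, because $\tilde\mu_4$ is minimal. Thus $Y\le x/100$ has conditional probability at least $10^{-6}$.

An exceedance at $v'\ne v$ requires $Z_k(v')>\tilde y/4$ for some $k$. On $\{Y\le x/100\}$, the conditional law of $(R_1,R_2,R_3)$ has density
\[
\tilde\mu_4e^{-\tilde\mu_4(x-Y)}/\tilde f_{1234}(x)\lesssim e^{\tilde y/50}
\]
relative to its unconditional law. The cases $k\le3$ therefore contribute $O(e^{\tilde y/50-\tilde y/4})$. For $k=4$, condition further on $R_4(v)=a=\tilde\mu_4(x-Y)$. We then need $R_4(v')>a/8$, which has probability at most $e^{-a\{V(1,1/8)-1\}}=o(1)$. This proves the claim.

Let $b(u)$ be the subdensity of $U(v)$ under $\nu$, for $u>1-p$. The margins are uniform, so a lone exceedance at $v$ has subdensity $1-b(u)$. By the claim, $1-\tilde b\gtrsim1$ outside an interval of length $1-\tilde H(2\tilde y)\lesssim p^2$. Wherever this holds,
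\[
\{(1-b)^{1/2}-(1-\tilde b)^{1/2}\}^2\lesssim(b^{1/2}-\tilde b^{1/2})^2 .
\]
The right side integrates to at most $\hel^2(\nu,\tilde\nu)$. The same inequality, applied to the probabilities of at least one exceedance, handles the fully censored outcome.
\end{proof}

For $k=2,3$ and $\mu_1>\mu_k$,
\begin{equation}\label{e:omega}
f_{1k}(r)=\omega_ke^{-\mu_k(r-y)}\{1-e^{-(\mu_1-\mu_k)r}\},\qquad\omega_k=\frac{\mu_1\mu_k}{\mu_1-\mu_k}e^{-\mu_ky}.
\end{equation}
The next two proofs compare joint laws with latent variables, which can only increase $\hel$. Both use
\begin{equation}\label{e:log}
(q^{1/2}-\tilde q^{1/2})^2\le(q+\tilde q)\log^2(\tilde q/q).
\end{equation}

\begin{lemma}\label{l:line}
In the simplified model, let $l$ be a row $(k=2)$ or a column $(k=3)$. Let $\delta\to0$, and let $\mu_2,\mu_3,\mu_4$ tend to one and differ from their counterparts by $O(\delta)$. Suppose that $\omega_k=\tilde\omega_k$, that $\psi'=1+O(\delta)$ on $[y/2,2y]$, and that $e^{-(\mu_1-\mu_k)L/3}\le\delta$ for both rate vectors. Then
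\[
\hel^2(\nu_l,\tilde\nu_l)\lesssim\omega_k\delta^2+p^{1.2}.
\]
\end{lemma}

\begin{proof}
Write the line as $X_i=S+E_i$, where $S=Z_1+Z_k$ and the $E_i$ are independent sums of the other two components. The second largest $E_i$, denoted $E_{(2)}$, has tail $O(e^{-1.7x})$, and $M_l=\{S+E_{(2)}>y\}$. The densities of $(S,X)$ and of $\psi^{-1}(\tilde S,\tilde X)$, transformed coordinatewise, are
\[
q=f_{1k}(r)\prod_if_E(x_i-r),\qquad
\tilde q=\tilde f_{1k}\{\psi(r)\}\psi'(r)\prod_i\tilde f_E\{\psi(x_i)-\psi(r)\}\psi'(x_i).
\]
The censored line is the same function of $x$ under both.

We have $\omega_k\lesssim p$ and
\[
P(M_l,\ S<0.6y)\lesssim\omega_k\int_{0.4y}^\infty e^{(\mu_k-1.7)x}\,dx\lesssim p^{1.2}.
\]
The same holds for the second vector. Also $\psi(y/2)\sim\tilde y/2$ and $\Hb(2y)\lesssim p^2$. We may therefore restrict to $y/2\le r\le x_i\le2y$.

On this set $\psi$ changes every difference by a factor $1+O(\delta)$, and $\psi(y)=\tilde y$. If $E_i$ has rates $a,b$, then $f_E(x)=abx\int_0^1e^{-x\{ua+(1-u)b\}}du$. Together with \eqref{e:omega}, this gives
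\[
|\log(\tilde q/q)|\lesssim\delta\zeta,\qquad\zeta=1+|r-y|+\sum_i(x_i-r).
\]
Integrating over $r$ first, and using H\"older's inequality,
\[
\int_{M_l}\zeta^2q\lesssim\omega_kE\Bigl\{e^{\mu_kE_{(2)}}\Bigl(1+\sum_iE_i\Bigr)^2\Bigr\}\lesssim\omega_k .
\]
The same bound holds for $\tilde q$ on the restricted set. Apply \eqref{e:log}.
\end{proof}

\begin{lemma}\label{l:BR}
In the full model, let $\mu_1=\tilde\mu_1>1$ be fixed, $\mu_2=\tilde\mu_2=1$ and $y=\tilde y$. Let $\mu_3,\mu_4$ tend to one and differ from their counterparts by $O(\delta)$, where $\delta\to0$. For each row $l$ and each fixed $B$,
\[
\hel^2(\nu_l,\tilde\nu_l)\lesssim e^{-y}\delta^2(\log L)^8+pL^{-B}.
\]
\end{lemma}

\begin{proof}
Let $W$ collect the values of $R_1,R_3,R_4$ on the row. Write the row as $X=R_2+D$, where $D$ is linear in $W$, and put $w=(\log L)^2$. The event $M_l$ implies $\max R_2+(D_i+D_{i'})/2>y$ for some $i\ne i'$. Condition on $W$ and use $P(\max R_2>a)\le me^{-a}$, \eqref{e:mgf} and H\"older's inequality. For some $c_1>0$, this gives
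\[
P(M_l)\lesssim e^{-y},\qquad P(M_l,\ \max W>w)\lesssim e^{-y-c_1w}.
\]
If $\max W\le w$, then $M_l$ forces $\max R_2>y-4w$. We have $P(\max R_2>y+w)\lesssim e^{-y-w}$. The map from exponential to Gumbel margins is $r+O(e^{-r})$, with derivative $1+O(e^{-r})$. Hence the Gaussian tails in \eqref{e:HR} give
\[
P(\max R_2>y-4w,\ \min R_2<y-5w)\lesssim e^{-y+4w-c_2w^2}
\]
for some $c_2>0$, because this event requires a single Poisson point with both properties. Up to mass $O(pL^{-B})$ on $M_l$, both $(W,X)$ and $(W,\psi^{-1}(\tilde X))$ therefore lie in the set where $\max W\le w$ and all $|x_i-y|\le10w$.

Let $f$ be the density of the row of $R_2$. On Gumbel margins, the density is the distribution function times a sum over partitions of products of derivatives of the exponent function. Suppose all $r_i=y+O(w)$. The one-block term is \eqref{e:HR}, which is at least $e^{-y-O(w^2)}$. Every other term is at most $e^{-2y+O(w)}$, and the distribution function is $1-O(e^{-y/2})$. Thus $f(r)$ equals \eqref{e:HR} times $1+O(e^{-y/2})$.

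Given $W$, the two densities are $q=f(x-D)$ and $\tilde q=f\{\psi(x)-\tilde D\}\prod_i\psi'(x_i)$. By \eqref{e:psi} and $\psi(y)=y$, the arguments of $f$ differ by $O(\delta w)$. The logarithm of \eqref{e:HR} has gradient $O(w)$ there. So $|\log(\tilde q/q)|\lesssim\delta w^2+e^{-y/2}$, and \eqref{e:log} completes the proof.
\end{proof}

\subsection*{Case 1: $1/L\le\Delta\le c$, both models}

Fix $\mu_1>1$ close to one, and take
\[
\mu=(\mu_1,1,1+\Delta,1+2\Delta),\qquad\tilde\mu=(\mu_1,1+\Delta,1,1+2\Delta).
\]
Lemma~\ref{l:hypo} gives $e^{-y}\asymp p\Delta^2$. For a pair of cells, choose $k=2$ if the times agree and $k=3$ otherwise. Bound the minimum of $X$ over the pair by the maximum of $R_k$ plus $\sum_{i\ne k}\lambda_i\bar R_i$. By \eqref{e:mgf}, both cells exceed with probability $O(e^{-y})$ under either vector.

The margins of $Q$ and $\tilde Q$ agree, so their total variation distance is $O(p\Delta^2)$. Hence \eqref{e:lecam} gives $K\gtrsim\Delta^{-2}$. This implies $K\gtrsim K_0$ for $\Delta\ge(\log L)/L$. It also implies $K\gtrsim K_0/(\log L)^3$ whenever $Lp^\Delta<(\log L)^{3/2}$.

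\subsection*{Case 2: $\Delta\ge L^{-A}$ and $Lp^\Delta\ge(\log L)^{3/2}$, both models}

Keep $\mu_1$ as above, put $g=(4A+6)(\log L)/L$, and take
\[
\mu=(\mu_1,1,1+g,1+\Delta),\qquad\tilde\mu=\bigl(\mu_1,1,1+\tilde g,(1+\Delta)^{-1}\bigr).
\]
The dominant indices are $2$ and $4$. Since $\Delta\le(\log L)/L$, Lemma~\ref{l:hypo} gives $e^{-y}\asymp pg\max(\Delta,1/L)$.

We choose $\tilde g\ge g$ so that $\tilde y=y$. The function $F(\tilde g)=\log\{1-\tilde H(y)\}+L$ is continuous and decreasing, with $0\le F(g)\lesssim\Delta L$. If $\Delta L\le1$, its derivative in $\log\tilde g$ is $\asymp-1$ on $[g,1]$, so its root satisfies $\tilde g-g\lesssim g\Delta L$. If $\Delta L>1$, Lemma~\ref{l:hypo}(ii) gives $F(\tilde g)=\log(gp^{-\Delta}/\tilde g)+O(1)$ on $[g,1]$, so its root is $O(gp^{-\Delta})$. In both cases the rates differ by $O(\delta)$, where
\[
\delta=\min(\Delta,1/L)\,p^{-\Delta}\log L\le(\log L)^{-1/2}.
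\]

For two cells at different times, apply Chernoff's bound to the average of $X$, with exponent $1+g/2$. By \eqref{e:mgf}, under either vector both cells exceed with probability
\[
O\{g^{-1}e^{-(1+g/2)y}\}=O(p\Delta^2/L^2).
\]
Use Lemma~\ref{l:red} with $\mathcal L$ the rows. Since $\omega_2=\tilde\omega_2\asymp e^{-y}$, Lemma~\ref{l:line} and \eqref{e:psi} give
\[
\hel^2(Q,\tilde Q)\lesssim e^{-y}\delta^2+p\Delta^2/L^2\lesssim p(\log L)^3/K_0
\]
in the simplified model. In the full model, Lemma~\ref{l:BR} adds a factor $(\log L)^8$. With Case 1, this proves Theorem~\ref{t:full}(a). Taking $A=2$ proves Theorem~\ref{t:simple}(b) for $\Delta\ge L^{-2}$.

\subsection*{Case 3: $p^c\le\Delta\le c/(L\log L)$, simplified model}

Let $C_0\ge2$ be large enough that rates in $[1-1/C_0,1+1/C_0]$ are admissible. Put $\eta=C_1\Delta L^2$ and $b_0=C_0+\eta$, with $C_1$ chosen below. If $c$ is small in terms of $C_0$ and $C_1$, every $b\in[b_0-\eta,b_0+\eta]$ satisfies
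\begin{equation}\label{e:b}
b=o(L),\qquad e^{-L/(4b)}\le(\Delta/L)^3 .
\end{equation}
The tied rates $(1+1/b,1,1,1)$ have marginal survival function
\[
\Hb_b(x)=(1+b)e^{-x}P_b(x)-b^3e^{-(1+1/b)x},\qquad P_b(x)=\tfrac12\{(x+1-b)^2+b^2+1\}.
\]
For $L/4\le x\le3L$, \eqref{e:b} gives
\begin{equation}\label{e:tie}
\log\Hb_b(x)=-x+\log\{(1+b)P_b(x)\}+O(\Delta),\qquad h_b(x)=1-\partial_x\log P_b(x)+O(\Delta).
\end{equation}

Take $\mu=(1+1/b_0,1,1+2\Delta,1+\Delta)$, with threshold $y$. For each $b$ consider
\[
\tilde\mu=\bigl(1+1/b,\,1,\,u_b,\,(1+\Delta)^{-1}\bigr),\qquad y_b=y+\log\frac{1+b}{1+b_0}.
\]
Evaluated at $y_b$, formula \eqref{e:omega} gives $\tilde\omega_2=\omega_2$. The quantity $\log(\omega_3/\omega_2)$ vanishes at $\mu_3=1$. Its derivative in $\mu_3\in[1,1+3\Delta]$ is $-L\{1+o(1)\}$, uniformly in $b$. There is therefore a unique $u_b\in[1+\Delta,1+3\Delta]$, continuous in $b$, for which also $\tilde\omega_3=\omega_3$.

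We next choose $b$ so that $y_b$ is the true threshold. Lemma~\ref{l:hypo}(iii) and \eqref{e:tie} give
\[
\log\{1-\tilde H(y_b)\}+L=\log P_b(y_b)-\log P_{b_0}(y)+O(\Delta L).
\]
Direct differentiation shows that $(d/db)\log P_b(y_b)\asymp-1/L$. The constants in these two statements do not depend on $C_1$. For large $C_1$ the right side changes sign on the interval, so $\tilde y=y_b$ for some $b$. The dominant indices are again $2$ and $4$.

Factor $\psi$ through the two tied distributions. The outer factors have derivative $1+O(\Delta)$ by \eqref{e:psi}. The middle factor moves its argument by $O(\eta)$, by \eqref{e:tie}. Both partial derivatives of $\partial_x\log P_b$ are $O(L^{-2})$. The derivative of the middle factor, a ratio of hazards, is thus $1+O(\eta/L^2+\Delta)$. Hence $\psi'=1+O(\Delta)$ on $[y/2,2y]$.

Lemma~\ref{l:line} now applies to rows and columns, with $\delta=\Delta$ and $\omega_2\asymp\omega_3\asymp p/L^2$. A set of cells that lies in no line contains two cells differing in both coordinates. By Lemma~\ref{l:exp} and \eqref{e:b}, $e_0+\tilde e_0\lesssim p\Delta^2/L^2+p^{1.3}$. For $c<0.1$, Lemma~\ref{l:red} gives $\hel^2(Q,\tilde Q)\lesssim p\Delta^2/L^2$. This completes parts (b) and (c) of Theorem~\ref{t:simple}.\qed

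\section*{Appendix C -- Proof of the upper bounds}

\subsection*{Proof of Theorem~\ref{t:simple}(a)}

We show that, for small $p$ and $\Delta\ge p^{1/4}$, members of $\Lambda(\Delta)$ with different dominant indices satisfy
\begin{equation}\label{e:sep}
\max_\pi|\pi^{1/2}-\tilde\pi^{1/2}|\gtrsim(p/K_0)^{1/2}.
\end{equation}
Since $E(\hat\pi^{1/2}-\pi^{1/2})^2\le1/n$, the rule then succeeds once $np$ is a large multiple of $K_0$.

The rank version has error of the same order. With arbitrarily high probability, the empirical thresholds are within $O\{(np)^{-1/2}\}$ of the true ones on the scale of $X$. The rank counts then lie between counts at two such fixed thresholds. Raising a threshold by $r$ multiplies each $\pi$ by at least $e^{-3r}$, by lack of memory of the at most three dominant variables involved. So $\pi^{1/2}$ changes by $O(n^{-1/2})$.

Suppose \eqref{e:sep} fails. Then its left side is $o\{(p/K_0)^{1/2}\}$ along a sequence with $p\to0$, and we pass to subsequences freely. Exchanging space and time if necessary, assume $j\in\{1,2\}$ and $\tilde j\in\{3,4\}$. Write $[x]=|x-\tilde x|$ for any quantity $x$, and put
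\begin{equation}\label{e:gaps}
a=\frac{\min(\mu_3,\mu_4)}{\min(\mu_1,\mu_2)}-1\ge\Delta,\qquad
d=\frac{\min(\tilde\mu_1,\tilde\mu_2)}{\min(\tilde\mu_3,\tilde\mu_4)}-1\ge\Delta .
\end{equation}
Survival functions without an argument are evaluated at the threshold.

Let $N_r$ be the minimum of $r$ independent copies of $Z_{34}$, and put $\Psi(\mu_3,\mu_4)=Ee^{N_3}/Ee^{N_2}$. This function is smooth and symmetric. For rates $(u,1)$, integration gives
\[
Ee^{N_2}=\frac{2(2u+1)}{2u-1},\qquad Ee^{N_3}=\frac{3(3u^2+5u+1)}{2(3u-1)(u+1)},\qquad
\Psi(u,1)=\frac34\Bigl(1-\frac{3}{6u^2+7u-1/u}\Bigr).
\]
Thus, when one argument of $\Psi$ is near one, its derivative in the other is positive and bounded away from zero on our compact range.

\subsubsection*{Reduction to $a,d=O(1/L)$}

Scale each vector to have minimal rate one. Put $g=\max(\mu_3,\mu_4)-1\ge a$, and define $\tilde g$ likewise. Lemmas~\ref{l:hypo} and~\ref{l:exp} give
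\[
\pi_S\gtrsim\frac pL(1+aL)(g+1/L),\qquad
\tilde\pi_S\lesssim\frac pL(\tilde g+1/L)(1+dL)^2e^{-dL}+p^{1.3}.
\]
In particular $\pi_S\gtrsim p(\Delta+1/L)^2$. Our assumption then implies $\tilde\pi_S\sim\pi_S$ and $[\pi_{SS}/\pi_S]=o(p^{-\Delta}/L)$. It follows that $d\to0$ and
\[
\tilde g+1/L\gtrsim(g+1/L)\frac{(1+aL)e^{dL}}{(1+dL)^2}\ge\frac{(1+aL)^2e^{dL}}{L(1+dL)^2}.
\]
If $(a+d)L\to\infty$, these inequalities give $g+d+1/L=o(\tilde g)$ and $\tilde g\gtrsim p^{-\Delta}/L$.

Apply Lemma~\ref{l:exp} with $\{i,k\}=\{1,2\}$ and $\mu_k\le\mu_i$, so that $\Fb_i/\Fb_{12}\lesssim1/L$. We obtain
\[
\pi_{SS}/\pi_S=\Psi(1,1)+O(g+1/L),\qquad
\tilde\pi_{SS}/\tilde\pi_S=\Psi(1+\tilde g,1)+O(d+1/L).
\]
Their difference is $\gtrsim\tilde g$, a contradiction.

Hence $a,d,\Delta=O(1/L)$ and $K_0\asymp L^2/\Delta^2$. Choose $\delta=o(\Delta)$ such that $\delta\ge L^3p^{0.3}$ and $[\pi^{1/2}]\le\delta p^{1/2}/L$ for all ten probabilities. Then
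\begin{equation}\label{e:close}
[\log\pi_S]\lesssim\delta,\qquad[\pi/\pi_S]\lesssim\delta\quad\text{whenever }\pi\lesssim\pi_S .
\end{equation}

Call an index $k$ \emph{leading} if $L(\mu_k/\min_i\mu_i-1)$ stays bounded. Otherwise we may assume that it tends to infinity. Each vector has a leading index in $\{1,2\}$ and one in $\{3,4\}$. Put
\begin{equation}\label{e:beta}
\beta=\frac{\Fb_1}{\Fb_{12}}=\Bigl\{1+\mu_1\int_0^ye^{(\mu_1-\mu_2)x}dx\Bigr\}^{-1}.
\end{equation}
Then $L\beta\to0$ if $1$ is not leading, $L\beta\to\infty$ if $2$ is not leading, and $L\beta\asymp1$ if both are. Up to an additive $O(\delta)$, we have $\pi_D/\pi_S\asymp\beta$. Since $\delta=o(1/L)$, the same alternative holds for both vectors.

\subsubsection*{Case 1: index 2 is leading}

Rescale so that $\mu_2=\tilde\mu_2=1$, and put $\varepsilon=[\mu_3]+[\mu_4]$. Here $\beta\lesssim1/L$. Define $z$ by $\Hb(y+z)=p/2$, so that $z\to\log2$. Put $\gamma=\Fb_{13}/\Fb_{12}$. By Lemma~\ref{l:hypo}(iii), $\gamma\asymp1$ if $3$ is leading and $\gamma\to0$ otherwise. For $k\in I$,
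\begin{equation}\label{e:ode}
\Fb_I(y+z)=e^{-\mu_kz}\Fb_I(y)+\mu_k\int_0^ze^{-\mu_k(z-r)}\Fb_{I\setminus k}(y+r)\,dr .
\end{equation}

Let $\Gamma$ denote a bounded Lipschitz function of $(\mu,\beta,\gamma,z)$ that does not depend on $p$ and may change between formulas. Lemma~\ref{l:exp} and \eqref{e:ode} give, with errors $O(\delta)$,
\begin{equation}\label{e:six}
\begin{aligned}
\pi_S/\Fb_{12}&=Ee^{N_2}+\beta\Gamma,&\qquad\pi_D/\pi_S&=\beta\Gamma,\\
\pi_S^+/\pi_S&=e^{-z}+\beta\Gamma,&\pi_{SS}/\pi_S&=\Psi(\mu_3,\mu_4)+\beta\Gamma,\\
\pi_T/\pi_S&=\gamma G+\beta\Gamma,&\pi_T^+/\pi_S&=e^{-\mu_3z}\gamma G+\beta\Gamma .
\end{aligned}
\end{equation}
Here $G\asymp1$ is smooth in $(\mu_3,\mu_4)$, and $\Gamma\asymp1$ in the formula for $\pi_D$.

The rate $\mu_1$ may be poorly determined, but it occurs only in terms multiplied by $\beta$. Put $\beta_-=\min(\beta,\tilde\beta)$, $\xi=[\beta]+\beta_-[\mu_1]$ and $\Sigma=\varepsilon+[z]+[\gamma]+[\log\Fb_{12}]$. Then $[\beta\Gamma]\lesssim\xi+\Sigma/L$. By \eqref{e:close}, the left column of \eqref{e:six} and the formula for $\pi_D$ give, respectively,
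\[
\Sigma\lesssim\delta+\varepsilon+\xi,\qquad[\beta]\lesssim\delta+\Sigma/L+\beta_-[\mu_1].
\]
Set $t=\mu_1y=-\log(\beta\Fb_{12})$ and $r=1-1/\mu_1\ge-O(1/L)$. By \eqref{e:beta}, $-\log\beta=\log(1+\int_0^te^{rx}dx)$. This has derivative $O(1)$ in $t$ and $\asymp L$ in $r$. Therefore
\begin{equation}\label{e:mu1}
L[\mu_1]\lesssim[\log\beta]+[\log\Fb_{12}],
\end{equation}
and so $\beta_-[\mu_1]\lesssim([\beta]+\Sigma)/L$. Combining these bounds and returning to \eqref{e:six},
\begin{equation}\label{e:key}
\Sigma\lesssim\delta+\varepsilon,\qquad\xi+[\beta\Gamma]+[z]+[\Psi]\lesssim\delta+\varepsilon/L .
\end{equation}

The formula for $\pi_T$ shows that $3$ is leading for both vectors or for neither. Suppose it is leading. Dividing the two formulas in the last row of \eqref{e:six} gives $[\mu_3]\lesssim\delta+\varepsilon/L$. The bound on $[\Psi]$ gives the same for $[\mu_4]$. Thus $\varepsilon\lesssim\delta$.

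Suppose $3$ is not leading. Then $4$ is, and the bound on $[\Psi]$ gives $\varepsilon\lesssim\delta+[\mu_4]$. Substitute $(\mu_3-1)\Fb_{123}=\mu_3\Fb_{12}-\Fb_{13}$, which holds at every argument, into \eqref{e:ode} for $\Hb$. This yields
\[
\tfrac12=e^{-\mu_4z}+\rho\{\Gamma_0(\mu_3,\mu_4,\gamma,z)+\beta\Gamma\},\qquad\rho=\frac{\Fb_{12}}{p(\mu_3-1)},
\]
with $\Gamma_0$ bounded and Lipschitz. Lemma~\ref{l:hypo}(ii) gives $\rho\asymp1/L$. Since $L(\mu_3-1)\to\infty$ for both vectors,
\[
[\rho]\lesssim\{\Sigma+[\log(\mu_3-1)]\}/L\lesssim\delta+o(\varepsilon).
\]
With \eqref{e:key}, we obtain $[\mu_4]\lesssim\delta+o(\varepsilon)$. Again $\varepsilon\lesssim\delta$.

If $1$ is leading, then $\beta\asymp1/L$ and \eqref{e:mu1} gives $[\mu_1]\lesssim\delta$. If not, $\min(\mu_1,\mu_2)=1$ for both vectors. Either way, $\min(\mu_3,\mu_4)/\min(\mu_1,\mu_2)$ differs between the vectors by $O(\delta)=o(\Delta)$. This contradicts \eqref{e:gaps}.

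\subsubsection*{Case 2: index 2 is not leading}

Now $1$ is leading. Rescale so that $\mu_1=\tilde\mu_1=1$, and put $\varepsilon=[\mu_2]+[\mu_3]+[\mu_4]$. Both $\pi_T$ and $\pi_D$ are at least $\Fb_1\gtrsim p/L^3$, so $[\log\pi_T]+[\log\pi_D]\lesssim L^{1/2}\delta\to0$. Let $N_D$ be the minimum of two independent copies of $Z_{234}$. From $\pi_D=e^{-y}Ee^{N_D}+O(p^{1.3})$ we get
\[
[y]\lesssim\varepsilon+L^{1/2}\delta .
\]
The ratio $\pi_T/\pi_D\asymp\Fb_{13}/\Fb_1$ has order $L$ if $3$ is leading and is $o(L)$ otherwise. So $3$ has the same status for both vectors.

If $3$ is leading, Lemma~\ref{l:exp} expresses $\pi_T/\Fb_{13}$, up to $O(\delta)$, as a positive smooth function of the rates and of $\Fb_1/\Fb_{13}\asymp1/L$. Hence
\[
[\log\Fb_{13}]\lesssim L^{1/2}\delta+\varepsilon+([y]+[\log\Fb_{13}])/L .
\]
Lemma~\ref{l:hypo}(iii) then gives $L[\mu_3]\lesssim[y]+[\log\Fb_{13}]\lesssim\varepsilon+L^{1/2}\delta$.

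If $3$ is not leading, use $\Hb(y)=p$ instead. On the segment between the two vectors, the derivative of $\log\Hb$ is $\asymp-L$ in $\mu_4$ and $o(L)$ in $\mu_2$ and $\mu_3$. So $L[\mu_4]\lesssim[y]+o(L\varepsilon)$. In both situations, a leading index $k\in\{3,4\}$ has $[\mu_k]\lesssim\delta+o(\varepsilon)$.

Put $\beta_2=\Fb_2/\Fb_{12}=(\mu_2-1)/\{\mu_2e^{(\mu_2-1)y}-1\}$. Since $L(\mu_2-1)\to\infty$, its derivative is $o(1)$ in $\mu_2$ and $O(1/L)$ in $y$. Thus $\beta_2\to0$ and $[\beta_2]\lesssim\delta+o(\varepsilon)$. We have $\beta=(\mu_2-1+\beta_2)/\mu_2$. With errors $O(\delta)$, Lemma~\ref{l:exp} gives
\[
\frac{\pi_{SS}}{\pi_S}=\Psi+\beta_2\Gamma,\qquad
\frac{\pi_D}{\pi_S}=\Theta+\beta_2\Gamma,\qquad
\Theta=\frac{\mu_2-1}{\mu_2}\,\frac{Ee^{N_D}}{Ee^{N_2}},
\]
where $\Gamma$ is now bounded and Lipschitz in $(\mu,\beta_2)$. The first formula yields $[\mu_3]+[\mu_4]\lesssim\delta+o(\varepsilon)$.

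Let $Y,Y'$ be independent copies of $Z_{34}$. Integrating out the two copies of $Z_2$ gives
\[
\Theta=\frac1{Ee^{N_2}}\,E\Bigl\{e^{\min(Y,Y')}\Bigl(1-\frac{e^{-(\mu_2-1)|Y-Y'|}}{2\mu_2-1}\Bigr)\Bigr\}.
\]
Its derivative in $\mu_2\ge1$ is positive, and bounded below by compactness. Hence $[\mu_2]\lesssim\delta+o(\varepsilon)$ as well. So $\varepsilon\lesssim\delta$, contradicting \eqref{e:gaps}. This proves \eqref{e:sep}.\qed

\subsection*{Proof of Theorem~\ref{t:full}(b)}

The lower bound is Case 1 of Appendix B. For the upper bound, scale the minimal rate to one. If $j\in\{1,2\}$, apply \eqref{e:chi} to $R_1$ and $R_2$. With Lemma~\ref{l:hypo}, this gives $\pi_S\gtrsim\Fb_{12}\gtrsim p\Delta^2$. If $j\in\{3,4\}$, Chernoff's bound with exponent $1+\Delta/2\le\theta_0$ gives
\[
\pi_S\lesssim\Delta^{-2}p^{1+\Delta/2}=o(p\Delta^2),
\]
because $\Delta\ge10(\log L)/L$. The same argument applies to $\pi_T$, with the sets $\{1,3\}$ and $\{2,4\}$. Comparing the two frequencies with a small multiple of $p\Delta^2$ determines $j$ once $np\Delta^2$ is large.\qed

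\subsection*{Proof of Proposition~\ref{p:two}}

Put $\mu_2=1$ and $\mu_4=1+d$. For $|d|\le d_0\le0.1$, Lemma~\ref{l:exp} gives
\[
\pi_S=\frac{2+2d}{1+2d}\,e^{-y}+O(p^{1.3}).
\]
By Lemma~\ref{l:hypo}, $-\partial y/\partial d\gtrsim\min(L,1/|d|)$. For small fixed $d_0$, the main term is therefore increasing in $d$. It has order $p/L$ at $d=0$, and logarithmic derivative $\gtrsim L$ for $|d|\le1/L$.

The same lemmas give $\pi_S\gtrsim p$ for $d>d_0$ and, after rescaling, $\pi_S=o(p/L)$ for $d<-d_0$. The values of $\pi_S^{1/2}$ in the two regimes thus lie in intervals separated by $\gtrsim\Delta L(p/L)^{1/2}$. Thresholding $\hat\pi_S$ succeeds once $npL\Delta^2$ is large.\qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. \emph{Annals of Statistics}, 5.
\item Breiman, L. (1965). On some limit theorems similar to the arc-sin law. \emph{Theory of Probability and Its Applications}, 10.
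\item Dell'Oro, L. and Gaetan, C. (2025). Flexible space-time models for extreme data. \emph{Spatial Statistics}. arXiv:2411.19184.
\item Draisma, G., Drees, H., Ferreira, A. and de Haan, L. (2004). Bivariate tail estimation: dependence in asymptotic independence. \emph{Bernoulli}, 10.
\item Drees, H. and Huang, X. (1998). Best attainable rates of convergence for estimators of the stable tail dependence function. \emph{Journal of Multivariate Analysis}, 64.
\item Engelke, S., Malinowski, A., Kabluchko, Z. and Schlather, M. (2015). Estimation of H\"usler--Reiss distributions and Brown--Resnick processes. \emph{Journal of the Royal Statistical Society B}, 77.
\item Engelke, S., Opitz, T. and Wadsworth, J. (2019). Extremal dependence of random scale constructions. \emph{Extremes}, 22.
\item Huser, R., Davison, A. C. and Genton, M. G. (2016). Likelihood estimators for multivariate extremes. \emph{Extremes}, 19.
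\item Huser, R. and Wadsworth, J. L. (2019). Modeling spatial processes with unknown extremal dependence class. \emph{Journal of the American Statistical Association}, 114.
\item Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. \emph{Biometrika}, 83.
\item Leonelli, M. and Gamerman, D. (2026). Self-thresholding angular-radial models of extremal dependence. arXiv:2610.33238.
\item Li, R., Hector, E. C., Reich, B. J. and Majumder, R. (2026). A new mixture model for spatiotemporal exceedances with flexible tail dependence. arXiv:2602.13158.
\item Majumder, R., Reich, B. J. and Shaby, B. A. (2024). Modeling extremal streamflow using deep learning approximations and a flexible spatial process. \emph{Annals of Applied Statistics}, 18.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Wadsworth, J. L. and Tawn, J. A. (2014). Efficient inference for spatial extreme value processes associated to log-Gaussian random functions. \emph{Biometrika}, 101.
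\end{list}

\end{document}
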